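\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\w{\mathbf{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Explicit convergence for a reversible reaction]{A short proof of explicit convergence to equilibrium for a single reversible reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duong, Dang-Ha, Tang and Tran proved that a single reversible mass-action reaction converges exponentially to equilibrium, with explicit constants, when reactants and products are distinct, the stoichiometric coefficients are real numbers at least one, and the initial data are positive. We prove this theorem in a few lines by observing that the net reaction rate solves a scalar linear equation. No entropy is used, and the constants are closed-form expressions in the data. We also give a short verification of their result that a network with a positive detailed balanced equilibrium defines a generalized potential game on the positive orthant.
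\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a potential game in the sense of Monderer and Shapley \cite{MS96}, one function encodes the incentives of all the players. Duong, Dang-Ha, Tang and Tran \cite{DDTT19} extended this notion by letting the incentives depend nonlinearly on the gradient of that function. Their examples come from detailed balanced reaction networks, for which the gradient dynamics of the game is the mass-action equation. The theorem announced in their abstract, \cite[Proposition 3.13]{DDTT19}, concerns the reaction
\begin{equation}\label{reaction}
\alpha_1A_1+\dots+\alpha_mA_m\ \underset{k_b}{\overset{k_f}{\rightleftharpoons}}\ \beta_1B_1+\dots+\beta_nB_n,
\qquad \alpha_i,\beta_j\in[1,\infty).
\end{equation}
It states that, for all positive initial data, the concentrations satisfy
\begin{equation}\label{goal}
\sum_{i=1}^m|a_i(t)-a_{i\infty}|^2+\sum_{j=1}^n|b_j(t)-b_{j\infty}|^2\le C_0e^{-\lambda t}
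\end{equation}
with explicit constants $C_0$ and $\lambda>0$. The purpose of this paper is to give a simpler proof of that theorem.

\medskip
The proof in \cite[Appendix A]{DDTT19} follows the Bakry--\'Emery method. It takes the equilibrium from the general theory of reaction networks and obtains convergence without a rate from Lyapunov theory. It then differentiates the relative entropy twice, applies Gronwall's lemma twice, and bounds the distance to equilibrium by the entropy. Entropy methods also treat \eqref{reaction} in the presence of diffusion \cite{FT17}.

The closest elementary argument is that of Gentil and Zegarlinski \cite[Lemma 1.2 and Theorem 2.1]{GZ10}. They assume integer coefficients, but allow a species to occur on both sides, which we do not. They locate the equilibrium, reduce the system to a scalar polynomial equation, factor out the equilibrium, check that it is a simple root, and integrate by partial fractions. The resulting rate is optimal. It is expressed through the equilibrium, and the prefactor involves an integral of a rational function up to the equilibrium.

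\medskip
We estimate the velocity of the solution instead of its entropy or its position. The velocity is a fixed vector times the net reaction rate $J$, and $\dot J=-\Lambda J$, where $\Lambda$ is bounded below by monotonicity. So the velocity decays exponentially, and one integration gives \eqref{goal}. The equilibrium enters only as the limit, and nothing has to be computed at that point.

The ingredients have precedents. The coefficient $\Lambda$, and a two-case lower bound for it, occur within the second derivative of the entropy in \cite[Appendix A, Steps 1 and 2]{DDTT19}. That a single reaction moves along a line is classical and is used in \cite{GZ10}. The function $|J|$ is the simplest of the Lyapunov functions that are piecewise linear in the rates, studied by Al-Radhawi and Angeli \cite{AA16}. Our point is that these facts alone prove the theorem.

\medskip
In summary:
\begin{enumerate}
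\item we give a short self-contained proof of \eqref{goal}, with the smallest possible $C_0$ and with $\lambda$ at least twice the rate obtained in \cite{DDTT19};
\item we shorten the proof that detailed balanced networks define generalized potential games \cite[Theorem 3.8]{DDTT19}, by a convenient choice within a known family of dissipation potentials.
\end{enumerate}

\textbf{Plan of the paper.} Section \ref{sec:games} describes the games and proves the second item. Section \ref{sec:conv}, which can be read on its own, proves the first. Section \ref{sec:end} concludes. Appendix \ref{app} is a supplement that gives the optimal rate for \eqref{reaction}.

\section{Generalized potential games}\label{sec:games}

In this section we recall the setting of \cite{DDTT19} and show that detailed balanced networks belong to it. Throughout, $|\cdot|$ is the Euclidean norm, $x^\alpha=\prod_i x_i^{\alpha_i}$, and inequalities between vectors are meant componentwise.

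\subsection{Definitions}
Let player $i\in\{1,\dots,d\}$ control the coordinate $w_i$ of $\w\in(0,\infty)^d$ and have a loss function $\ell_i$. The simultaneous gradient of the game is $\xi=(\partial_{w_1}\ell_1,\dots,\partial_{w_d}\ell_d)$.

\begin{definition}[{\cite[Definitions 3.1 and 3.3]{DDTT19}}]\label{def}
A dissipation potential is a real-valued function $\Psi(\w,s)\ge0$ that is convex in $s\in\R^d$ and vanishes at $s=0$. Put $\Psi^*(\w,\zeta)=\sup_s\{\zeta\cdot s-\Psi(\w,s)\}$. The game is generalized potential if
\[
\xi(\w)=\nabla_\zeta\Psi^*\big(\w,\nabla\E(\w)\big)
\]
for some dissipation potential $\Psi$ and some function $\E$.
\end{definition}

\subsection{Games from chemical reaction networks}
Consider $R$ reversible reactions with stoichiometric vectors $\alpha^r,\beta^r\in\mathbb N_0^d$ and positive rate constants. Write
\[
u_r=k^r_{\rm fw}\w^{\alpha^r},\qquad v_r=k^r_{\rm bw}\w^{\beta^r},\qquad \nu^r=\alpha^r-\beta^r .
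\]
The associated game has the losses
\begin{equation}\label{loss}
\ell_i(\w)=\sum_{r=1}^R\nu_i^r\,w_i\Big(\frac{u_r}{\alpha_i^r+1}-\frac{v_r}{\beta_i^r+1}\Big),
\quad\text{so that}\quad
\xi=\sum_{r=1}^R(u_r-v_r)\nu^r .
\end{equation}
Thus $\dot\w=-\xi(\w)$ is the mass-action equation of the network.

\begin{theorem}[{\cite[Theorem 3.8]{DDTT19}}]\label{thm:game}
If $u_r(\w_\infty)=v_r(\w_\infty)$ for some $\w_\infty\in(0,\infty)^d$ and all $r$, then the game \eqref{loss} on $(0,\infty)^d$ is generalized potential.
\end{theorem}

\begin{proof}
Let
\[
\E(\w)=\sum_i w_i\Big(\log\frac{w_i}{w_{i\infty}}-1\Big),\qquad
\Phi(\w,\zeta)=\sum_r v_r\big(e^{\nu^r\cdot\zeta}-1-\nu^r\cdot\zeta\big).
\]
By the hypothesis, $e^{\nu^r\cdot\nabla\E}=\w^{\nu^r}/\w_\infty^{\nu^r}=u_r/v_r$. Hence
\[
\nabla_\zeta\Phi(\w,\nabla\E)=\sum_r v_r\Big(\frac{u_r}{v_r}-1\Big)\nu^r=\xi .
\]
In the variable $\zeta$, the function $\Phi$ is finite, convex, nonnegative and zero at the origin. So its conjugate $\Psi$ is convex, nonnegative and zero at the origin, and $\Psi^*=\Phi$ because a finite convex function equals its biconjugate.

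This $\Psi$ can take the value $+\infty$, as can the one in \cite{DDTT19}. To meet Definition \ref{def} literally, first add $\frac12\max\{|\zeta|-|\nabla\E(\w)|,0\}^2$ to $\Phi$. This preserves the listed properties and the gradient at $\zeta=\nabla\E(\w)$. It also makes $\Phi$ superlinear, so that $\Psi$ is finite.
\end{proof}

\begin{remark}
The gradient structure of detailed balanced networks is due to Mielke \cite{Mie11}. Our $\Phi$ is the member generated by $e^z-1-z$ of the family in \cite[Section 2.3.2]{LMPR17} and \cite[Section 2.5]{MM20}. With this choice the weights are the monomials $v_r$, and the logarithmic means of \cite{DDTT19} are not needed. The function $\Phi$ is in general not even in $\zeta$, and Definition \ref{def} does not require it to be.
\end{remark}

\section{Explicit convergence to equilibrium}\label{sec:conv}

\subsection{A single reversible reaction}
Fix $m,n\ge1$, real numbers $\alpha_i,\beta_j\ge1$ and rate constants $k_f,k_b>0$. With $c=(a,b)$, the mass-action equation for \eqref{reaction} is
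\begin{equation}\label{ode}
\dot c=J(c)\,\gamma,\qquad J(c)=k_fa^\alpha-k_bb^\beta,\qquad\gamma=(-\alpha,\beta),
\end{equation}
with $c(0)=c_0\in(0,\infty)^{m+n}$. The solution moves in the compatibility class
\[
S=(c_0+\R\gamma)\cap(0,\infty)^{m+n},
\]
which is a bounded open segment. As we traverse it in the direction $\gamma$, every $a_i$ decreases and every $b_j$ increases. So $J$ decreases strictly, from a positive value at the first endpoint (where some $b_j=0$) to a negative value at the second (where some $a_i=0$). Consequently $J$ has exactly one zero $c_\infty$ in $\overline S$, and this equilibrium lies in $S$. Moreover the vector field points inwards near both endpoints, so the solution stays in a compact part of $S$ and exists for all $t\ge0$.

Define
\[
P(a)=k_f\sum_{i=1}^m\alpha_i^2\,\frac{a^\alpha}{a_i},\qquad
Q(b)=k_b\sum_{j=1}^n\beta_j^2\,\frac{b^\beta}{b_j}.
\]
Since $\alpha_i,\beta_j\ge1$, these are positive combinations of monomials with nonnegative exponents. They are therefore positive and nondecreasing in each variable.

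\begin{theorem}\label{main}
Let $(\bar a,\bar b)$ be any point of $S$, for instance $c_0$, and put $\mu=\min\{P(\bar a),Q(\bar b)\}>0$. Then the solution of \eqref{ode} satisfies, for all $t\ge0$,
\[
|c(t)-c_\infty|\ \le\ |c_0-c_\infty|\,e^{-\mu t}\ \le\ \frac{|\gamma|\,|J(c_0)|}{\mu}\,e^{-\mu t}.
\]
In particular, \eqref{goal} holds with $\lambda=2\mu$ and $C_0=|\gamma|^2J(c_0)^2/\mu^2$.
\end{theorem}

\begin{proof}
Write $J(t)=J(c(t))$. By the chain rule,
\[
\dot J=-\Lambda J,\qquad\Lambda=P(a)+Q(b).
\]
Since $c(t)-(\bar a,\bar b)$ is a multiple of $(-\alpha,\beta)$, we have $a(t)\ge\bar a$ or $b(t)\ge\bar b$. In either case $\Lambda\ge\mu$. Hence $J$ keeps its sign, and $|J(s+t)|\le e^{-\mu t}|J(s)|$ for all $s,t\ge0$.

In particular $J(t)\to0$ and $\int_0^\infty|J|\le|J(0)|/\mu$. As $\dot c=J\gamma$, the solution converges to a zero of $J$ in $\overline S$, that is, to $c_\infty$. Finally,
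\[
|c(t)-c_\infty|=|\gamma|\int_0^\infty|J(s+t)|\,ds\le e^{-\mu t}\,|\gamma|\int_0^\infty|J(s)|\,ds=e^{-\mu t}|c_0-c_\infty|.\qedhere
\]
\end{proof}

\subsection{Comparison with the entropy method}
The following remarks show that the shorter proof does not weaken the estimates of \cite{DDTT19}.

\begin{remark}[The constants]\label{rem:const}
Theorem \ref{main} allows $C_0=|c_0-c_\infty|^2$, and setting $t=0$ shows that no smaller value is possible.

The rate in \cite{DDTT19} depends on $c_0$ only through the conserved masses $M_{ij}=a_{i0}/\alpha_i+b_{j0}/\beta_j$. To obtain such a rate, let $(\bar a,\bar b)$ be the midpoint of $S$. The suprema of $a_i$ and $b_j$ on $S$ are
\[
a_i^+=\alpha_i\min_jM_{ij},\qquad b_j^+=\beta_j\min_iM_{ij}.
\]
The endpoints of $S$ are nonnegative, so $\bar a\ge a^+/2$ and $\bar b\ge b^+/2$. Thus \eqref{goal} holds throughout $S$ with
\[
\lambda=2\mu_*,\qquad \mu_*=\min\{P(a^+/2),\,Q(b^+/2)\}.
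\]
In our notation, the rate found in \cite[Appendix A, Step 2]{DDTT19}, where $k_f=k_b=1$, is
\[
\lambda_0=\min\Big\{P(a^+/2),\ K^\beta\sum_{j=1}^n\frac{\beta_j^2}{b_j^+}\Big\},\qquad K_j=\frac{\beta_j}{2}\min_{i,l}M_{il}.
\]
(There $K_j$ depends on an index $i_0$ produced by a case distinction. We have minimized over it to cover all cases.) Since $K\le b^+/2$, we have $\lambda_0\le\mu_*$, and so $\lambda\ge2\lambda_0$.
\end{remark}

\begin{remark}[Decay of the entropy]
An intermediate result in \cite{DDTT19} is the decay, at rate $\lambda_0$, of the relative entropy $E(c)=\sum_k\big(c_k\log(c_k/c_{k\infty})-c_k+c_{k\infty}\big)$. This is now a consequence. The proof of Theorem \ref{main} shows that $c(t)=\theta c_0+(1-\theta)c_\infty$ with $0\le\theta\le e^{-\mu_*t}$. Since $E$ is convex, nonnegative and zero at $c_\infty$, we get $E(c(t))\le e^{-\mu_*t}E(c_0)$.
\end{remark}

\textbf{Example.} For $2A_1+A_2\rightleftharpoons B_1+B_2$, the first reaction simulated in \cite{DDTT19}, the choice $(\bar a,\bar b)=c_0$ gives
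\[
\mu=\min\{k_fa_{10}(a_{10}+4a_{20}),\ k_b(b_{10}+b_{20})\},\qquad
C_0=\frac{7\,(k_fa_{10}^2a_{20}-k_bb_{10}b_{20})^2}{\mu^2}.
\]

\section{Conclusion and Outlook}\label{sec:end}

The explicit convergence of \eqref{reaction} rests on two facts: the net rate solves a linear equation, and at each time either all reactants or all products are at least at their reference values. Both facts are special to one reaction. For a network, the net rates satisfy a coupled linear system and the compatibility classes are in general not segments. We make no claim about explicit rates in that case, or in the presence of diffusion.

\appendix
\section{The optimal rate}\label{app}

This appendix is not needed for \eqref{goal}. It shows that, for the reaction \eqref{reaction}, the optimal rate found in \cite[Theorem 2.1]{GZ10} for integer coefficients holds for all real coefficients at least one, with a prefactor that depends only on the stoichiometry.

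\begin{proposition}
In the setting of Section \ref{sec:conv}, let $\Lambda_\infty=P(a_\infty)+Q(b_\infty)$ and $N=\max\{\sum_i\alpha_i,\sum_j\beta_j\}$. Then
\[
|c(t)-c_\infty|\le e^{N}|c_0-c_\infty|\,e^{-\Lambda_\infty t}\qquad\text{for all }t\ge0 .
\]
If $c_0\ne c_\infty$, then $t^{-1}\log|c(t)-c_\infty|\to-\Lambda_\infty$ as $t\to\infty$.
\end{proposition}

\begin{proof}
The case $c_0=c_\infty$ is trivial. Otherwise, exchanging the two sides of the reaction if necessary, we may assume $J(c_0)>0$. Then $a=a_\infty+y\alpha$ and $b=b_\infty-y\beta$, where $y(t)=\int_t^\infty J>0$. Put
\[
\kappa=k_fa_\infty^\alpha=k_bb_\infty^\beta,\qquad
p=\sum_i\frac{\alpha_i^2}{a_{i\infty}},\qquad q=\sum_j\frac{\beta_j^2}{b_{j\infty}},
\]
so that $\Lambda_\infty=\kappa(p+q)$. Bernoulli's inequality gives $k_fa^\alpha\ge\kappa(1+py)$. The inequality $1+z\le e^z$ gives $k_bb^\beta\le\kappa e^{-qy}\le\kappa/(1+qy)$. Hence $J\ge\Lambda_\infty y/(1+qy)$, and
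\[
\frac{d}{dt}\big(ye^{qy}\big)=-(1+qy)e^{qy}J\le-\Lambda_\infty\,ye^{qy}.
\]
It follows that $y(t)\le y(0)e^{qy(0)}e^{-\Lambda_\infty t}$. Positivity of $b_0$ means that $\beta_jy(0)<b_{j\infty}$ for all $j$, so $qy(0)<\sum_j\beta_j\le N$. Since $|c-c_\infty|=|\gamma|y$, this proves the estimate.

Finally, $J=\Lambda_\infty y+O(y^2)$ as $y\to0$. Thus $\frac{d}{dt}\log y=-J/y\to-\Lambda_\infty$, which gives the limit.
\end{proof}

\end{document}
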